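# Alternating Updates Overfit: An Exponential Sample Complexity Separation in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Federated Learning (PFL) with a partially shared model is commonly trained by alternation: each client updates its personalized variables and then the shared ones. Existing stability analyses give upper bounds, and leave open whether the interaction between the two blocks does real harm. We prove that it does, even for smooth, jointly convex, realizable losses and identically distributed clients. For the standard constant step size and $N$ samples, we construct a problem of dimension $O(N)$ whose training loss tends to zero while its population risk stays above a constant from round $O(\log N)$ on. No early stopping or iterate averaging achieves risk below order $1/\log N$. Alternation therefore needs $\exp(\Omega(1/\varepsilon))$ samples for excess risk $\varepsilon$, whereas simultaneous or randomly ordered updates need $O(1/\varepsilon^2)$ per client. The construction extends to every constant step size, number of local steps and connected topology. For centralized full-batch training with one local step, upper bounds show that the rate $1/\log N$ is exact. They also show that escaping it with smaller steps costs $\widetilde\Theta(\varepsilon^{-3/2})$ rounds, against $O(\varepsilon^{-1})$ for simultaneous updates.

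## 1 Introduction

Federated clients often need different models but hold too little data to train them alone. Partial Model Personalization gives each client a shared block $u$, which is averaged across the network, and a personalized block $v_i$, which stays local. The blocks can be trained simultaneously or in turn. Alternation is a standard choice (Collins et al., 2021; Shi et al., 2023), and Pillutla et al. (2022) report that it has a small empirical advantage.

Liu et al. (2025) study the generalization of the alternating method in Centralized and Decentralized PFL (C-PFL and D-PFL). They ask how personalized updates affect the shared variables, and when training should stop. Their stability bounds use rapidly decaying step sizes, and they note that optimal hyperparameters cannot be identified without a lower bound. Since their losses are non-convex, the bounds also cannot separate the effect of alternation from that of non-convexity.

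Convex losses isolate this effect. For smooth convex losses a gradient step is non-expansive, so simultaneous training is stable (Hardt et al., 2016). Alternating training is also a descent method, uses no momentum, and has an $O(1/T)$ training error when its iterates are bounded. We show that it nevertheless generalizes exponentially worse. Table 1 places this result among earlier ones.

**Table 1.** There are $m$ clients with $S$ samples each, $N=mS$, $K$ local steps and $T$ rounds. The last two rows use full-batch C-PFL with $K=1$ and step size $\eta=1/L$, under the conditions of Section 4.

| Algorithm | Losses | Result |
|---|---|---|
| Alternating PFL (Liu et al., 2025) | smooth, non-convex | stability upper bound for decaying steps |
| Accelerated GD (Attia & Koren, 2021) | smooth, convex | exponential instability, no risk lower bound |
| GD (Amir et al., 2021; Livni, 2024) | non-smooth, convex | risk $\Omega(\min\{1,\eta\sqrt T+1/(\eta T)\})$ |
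| Simultaneous or random order (Theorem 2) | smooth, convex | optimally stopped risk $O(1/\sqrt S)$ |
| **Alternating (Theorems 1 and 3)** | smooth, convex | optimally stopped risk $\Theta(1/\log N)$ |

Our contributions are the following.

- **A population risk lower bound for alternation.** In both C-PFL and D-PFL, the shared variables can overfit so that no personalized fine-tuning repairs them. For one client and $K=1$, this is a lower bound for two-block cyclic gradient descent.
- **An exponential separation.** Simultaneous updates learn the same class with polynomially many samples. So do block updates chosen by a fair coin.
- **The optimal early stopping rate.** For $K=1$ we determine the best achievable risk as a function of the step size. The answer is exact up to constants at $\eta=\Theta(1/L)$, and up to logarithms at smaller steps.

## 2 Related Work

**Alternating optimization for PFL.** Pillutla et al. (2022) analyze the convergence of the alternating method FedAlt and the simultaneous method FedSim. Shi et al. (2023) treat decentralized alternation. Zhu et al. (2026) compare the training losses of the two update orders through cross-block curvature. The convergence of cyclic block descent on convex functions is classical (Beck & Tetruashvili, 2013). These works bound optimization error, while Liu et al. (2025) bound generalization error from above.

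**Stability for generalization.** Our upper bounds follow Bousquet & Elisseeff (2002), Hardt et al. (2016) and Lei & Ying (2020). Attia & Koren (2021) make Nesterov's method exponentially unstable by switching the Hessian along its path. Our construction also uses switching. Instability alone, however, does not imply a large population risk.

Wang et al. (2021) study randomized coordinate descent. A lemma in their arXiv version states that each coordinate step is non-expansive, which would rule out our result. That property holds only on average over the block (see also Boudou et al., 2026). For example, on $(u+v)^2/2$ a $u$-step maps $(-1,2)$ to $(-1-\eta,2)$, farther from the fixed point $0$.

**Overfitting in convex learning.** Feldman (2016) uses nearly orthogonal code words to build bad empirical minimizers. Amir et al. (2021), Schliserman et al. (2024) and Livni (2024) steer gradient descent to such points on non-smooth losses, the latter two by recording the sample in the iterate. Burla & Livni (2026) decode this record through a convex link function. We borrow the code, the record and the decoder. The new ingredient is a smooth convex function on which alternation amplifies a tiny signal to constant size, which simultaneous gradient steps cannot do.

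## 3 Problem Formulation

### 3.1 Problem Setup

**Personalized Federated Learning.** Client $i\in[m]$ holds $S$ independent samples from $\mathcal D_i$ and a model $w_i=(u_i,v_i)$. Its population risk is $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w;z)$, and its empirical risk is $\widehat F_i$. For $X=(w_1,\dots,w_m)$, put
$$F(X)=\frac1m\sum_iF_i(w_i),\qquad \widehat F(X)=\frac1m\sum_i\widehat F_i(w_i),\qquad \|X\|^2=\frac1m\sum_i\|w_i\|^2 .$$

**Algorithm 1.** Start from $X^0=0$. In round $t=0,1,\dots$, every client runs one of the following local procedures with step size $\eta$.

- **Alt:** take $K$ gradient steps in $v_i$, then $K$ gradient steps in $u_i$.
- **Sim:** take $K$ gradient steps in $(u_i,v_i)$.
- **Coin:** take $K$ gradient steps, each in a block chosen by an independent fair coin.

The clients then aggregate, $u_i\leftarrow\sum_jW_{ij}u_j$, which gives $X^{t+1}$.

Each step averages gradients over a minibatch of at most $S$ local samples. We call the point where it is evaluated a *query*. Alt is the procedure studied by Liu et al. (2025), here with full participation and a constant step size.

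**C-PFL and D-PFL.** In C-PFL, $W_{ij}=1/m$. In D-PFL, $W$ is a symmetric doubly stochastic gossip matrix with spectral gap $1-\lambda>0$. Let $T_{\rm mix}$ be the least $t\ge1$ for which all entries of $W^t$ are at least $1/(2m)$. Then $T_{\rm mix}=1$ in C-PFL, and $T_{\rm mix}\le\lceil\log(2m)/(1-\lambda)\rceil$ in general.

Let $T_{\rm cov}$ be the number of rounds until every sample has been used in a $u$-step. Full batches and local epochs give $T_{\rm cov}=1$. Sampling minibatches of size $b$ with replacement gives $T_{\rm cov}\le\lceil S\log(N/\alpha)/(Kb)\rceil$ with probability at least $1-\alpha$.

### 3.2 Stability and Excess Risk

**Definition 1 (Argument stability).** An algorithm is $\epsilon$-stable if, for every $i$, replacing one sample of client $i$ moves that client's output by at most $\epsilon$ in expected norm.

For $G$-Lipschitz losses, the standard exchange argument (Hardt et al., 2016), applied to each client, gives
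$$\mathbb E\,F(X)\le \mathbb E\,\widehat F(X)+G\epsilon. \tag{1}$$

### 3.3 Basic Assumptions

**Assumption 1 (Smooth convex losses).** Each $f(\cdot;z)$ is nonnegative, jointly convex in $(u,v)$, $L$-smooth, and $G$-Lipschitz with $G=LR$.

**Assumption 2 (Realizability).** Some $X^*=((u^*,v_i^*))_{i\in[m]}$ satisfies $\|X^*\|\le R$ and $F(X^*)=0$.

Thus $F$ is itself the excess risk. Both assumptions favor the learner, so they strengthen the lower bound. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Theoretical Analysis

We write
$$h=\min\{1,\eta KL\},\qquad \phi=\max\{h,1/K\}.$$
The standard step size $\eta=1/(KL)$ gives $h=\phi=1$. All proofs are in Appendix A.

### 4.1 Excess Risk Lower Bound for Alternating Personalization

**Theorem 1 (Alternation overfits).** *Fix integers $m,S,K,T_0\ge1$ and reals $\eta,L,R>0$. There are a loss in dimension $O(N)$ and a distribution common to all clients, satisfying Assumptions 1 and 2, and an integer*
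$$T_*\le C\Big(T_0+\frac{\log(2NK/h)}{h\phi^4}\Big)$$
*with the following property. For every dataset, and every run of Alt with $T_{\rm cov}+T_{\rm mix}\le T_0$:*

*(a) All iterates have norm at most $R$. The training loss is at most $R^2/(\eta KT_*)$ from round $T_*$ on, and it tends to zero.*

*(b) For every client $i$ and every $t\ge T_*$,*
$$\inf_vF_i(u_i^t,v)\ge cLR^2h^2\phi^4 .$$

*(c) Every point $\bar w$ in the convex hull of client $i$'s iterates, including its local iterates, satisfies*
$$F_i(\bar w)\ge c\min\Big\{LR^2h^2\phi^4,\ \frac{R^2}{\eta KT_*}\Big\}.$$

**Remark 1 (Scope).** Part (b) rules out repair by fine-tuning $v$, even with unlimited fresh data. Part (c) covers every stopping and averaging rule, including one that knows the population risk. Heterogeneity and gradient noise are not the cause: the clients have the same distribution, and after round $T_0$ all training samples give the same gradient. The topology affects only the delay $T_0$.

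**Remark 2 (Interaction mechanism).** Let a shared scalar $a$ and a personalized scalar $b$ slide down a ridge $-g(a+b)+\text{const}\cdot(b-a)^2$. Under alternation $b-a$ oscillates, and its mean differs between the two phases. A fixed convex function can therefore detect, on average, which block is being updated.

We use this signal to reweight two convex functions of another pair $(x,y)$, roughly $\|x+y\pm M(y-x)\|$. Both increase along the diagonal $x=y$. However, one decreases when $x$ alone moves outward, and the other decreases when $y$ alone does. The pair climbs the diagonal although every step lowers the total loss. A tiny seed that encodes the training set determines the direction of the climb.

### 4.2 Stability and Excess Risk without Alternation

**Theorem 2 (Simultaneous and random orders generalize).** *Suppose Assumptions 1 and 2 hold and $\eta\le1/L$. Run Sim or Coin for $T$ rounds with any $W$, using full batches or independent uniform minibatches. Let $\bar X$ be the average of the queries. Then*
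$$\mathbb E\,F(\bar X)\le\frac{R^2}{\eta KT}+\frac{2G^2\eta KT}{S}.$$

This theorem uses standard arguments and serves as the baseline for the separation.

**Corollary 1 (Exponential separation).** *Consider full-batch C-PFL with $\eta KL=h\in(0,1]$ fixed. There is $c_h>0$, depending only on $h$, such that Alt has worst-case risk at least $c_hLR^2/\log(2NK)$ under every stopping and averaging rule. Guaranteeing risk $\varepsilon LR^2$ with Alt therefore requires*
$$N\ge\frac{e^{c_h/\varepsilon}}{2K}.$$
*For Sim and Coin, $S\ge25/\varepsilon^2$ suffices.*

**Remark 3 (Consequences for stability).** Take $h=1$ and fix $m$ and $K$. Theorem 1 gives a constant generalization gap after $O(\log N)$ rounds. Hence no dimension-free stability bound of the form $\mathrm{poly}(T)/S^\alpha$, with $\alpha>0$, holds for Alt. Since Coin also updates one block at a time, the fixed order is responsible for the failure.

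### 4.3 Optimal Early Stopping for Alternating Personalization

In this part we consider full-batch C-PFL with $K=1$ and $h=\eta L\le1$. Let $\mathcal P$ be the class of problems that satisfy Assumptions 1 and 2 and on which the iterates of Alt always satisfy $\|X^t\|\le R$. This condition replaces the bounded level set usual in the analysis of cyclic descent. The instance of Theorem 1 belongs to $\mathcal P$.

**Theorem 3 (Excess risk of Alt).** *For every problem in $\mathcal P$, with $\tau=hT$,*
$$\mathbb E\,F(X^T)\le CLR^2\Big(\frac1\tau+\frac\tau S+\min\Big\{\frac{e^{2\tau}}N,\ h^2\log^2(2+\tau)\Big\}\Big).$$

**Corollary 2 (Best stopping time).** *Suppose $N\ge2$, $\log N\le\sqrt S$ and $h\ge S^{-1/4}$. Then*
$$c\min\Big\{h^2,\frac1{\log N}\Big\}\le\inf_T\sup_{\mathcal P}\frac{\mathbb E\,F(X^T)}{LR^2}\le C\min\Big\{h^2\log^2\frac2h,\frac1{\log N}\Big\}.$$
*In particular, for constant $h$ the optimal rate is $\Theta(1/\log N)$, attained at $T=\Theta(\log N)$.*

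**Corollary 3 (Communication cost of small steps).** *Suppose $N\ge2$ and $S^{-1/2}\le\varepsilon\le c/\log N$. If Alt guarantees $\mathbb E\,F(X^T)\le\varepsilon LR^2$ on $\mathcal P$, then $T\ge c\,\varepsilon^{-3/2}$. With a suitable step size, Alt reaches risk $O(\varepsilon LR^2)$ in $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ rounds. Sim and Coin need only $O(1/\varepsilon)$ rounds.*

**Remark 4 (Comparison with Liu et al.).** Their stability bounds do not conflict with Theorem 1, because their step sizes sum to only $O(\log(TK))/L$. This also limits optimization. Under that schedule, the scalar example in the proof of Corollary 3 has excess risk $\Omega(LR^2/\log(2TK))$. An $O(1/\sqrt T)$ optimization error therefore cannot be assumed alongside those bounds.

## 5 Conclusion

The order of shared and personalized updates can change the sample complexity of PFL from polynomial to exponential. This happens on smooth convex problems without heterogeneity. Early stopping recovers only a logarithmic rate, and smaller steps cost communication. Simultaneous or randomly ordered updates avoid both losses.

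**Limitation.** The construction is a worst case with large constants, and it depends on $N$, $K$, $\eta$ and $T_0$. It does not show that alternation hurts on typical networks. We assume full participation and the same constant step size and step count in both blocks. Tightness is proved only in the setting of Section 4.3, with a logarithmic gap for small $h$.

## A Proofs of the Generalization Bounds

### A.1 Preliminary Lemmas

A convex $L$-smooth function $\psi$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\psi(w')\ge\psi(w)+\langle\nabla\psi(w),w'-w\rangle+\frac1{2L}\|\nabla\psi(w)-\nabla\psi(w')\|^2. \tag{2}$$
In particular, its gradient steps of size at most $1/L$ are non-expansive. If $\psi\ge0$, then $\|\nabla\psi\|^2\le2L\psi$.

For a convex Lipschitz function $q$, define the Moreau envelope
$$\operatorname{env}q(w)=\min_{w'}\{q(w')+\|w-w'\|^2/8\}.$$
It is convex and $\frac14$-smooth, and its Lipschitz constant is at most that of $q$. The optimality condition for $w'$ gives
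$$n\in\partial q(w-4n)\quad\Longrightarrow\quad\nabla\operatorname{env}q(w)=n. \tag{3}$$

The Huber function $H_r(p)$ equals $\|p\|^2/(2r)$ for $\|p\|\le r$, and $\|p\|-r/2$ otherwise. It is convex, $1$-Lipschitz and $1/r$-smooth. For scalars, $H_r'(p)=\operatorname{clip}(p/r)$, where clip is the projection onto $[-1,1]$.

**Lemma 1 (Code words).** *There are unit vectors $e_A\in\mathbb R^{12N+1}$, indexed by $A\subseteq[2N]$, with the following property. Let $\mathcal C_z$ be the convex cone generated by $\{e_A:z\in A\}$. Then $\operatorname{dist}(te_A,\mathcal C_z)\ge t/\sqrt{10}$ whenever $z\notin A$ and $t\ge0$.*

*Proof.* Consider the normalized sign vectors in $\mathbb R^{12N}$. By Hoeffding's inequality, at most a fraction $e^{-3N/2}<4^{-N}$ of them have inner product above $1/2$ with a given one. Greedy selection gives $4^N$ vectors $e'_A$ with pairwise inner products at most $1/2$.

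Set $e_A=(1,e_A')/\sqrt2$. The vector $(-\frac12,e'_A)$ has norm $\sqrt5/2$. Its inner product is $1/(2\sqrt2)$ with $e_A$ and is nonpositive with every other code word, hence with all of $\mathcal C_z$. ∎

**Lemma 2 (The two phases have different means).** *Let $h\in(0,1]$ and $K\ge1$. For some $\ell\in\{h/16,h/64\}$, the recursion*
$$\theta^*_{j+1}=\Big(1-\frac\ell K\Big)\theta^*_j+\begin{cases}+1/(4K),&0\le j<K,\\-1/(4K),&K\le j<2K,\end{cases} \tag{4}$$
*has a solution with $\theta^*_{2K}=\theta^*_0$ and $|\theta_j^*|\le\frac14$. Its means over $0\le j<K$ and $K\le j<2K$ are $-\delta$ and $\delta$, where $c\phi\le|\delta|\le\frac14$.*

*Proof.* Put $q=(1-\ell/K)^K$ and $\bar\theta=\frac{1-q}{4\ell(1+q)}\le\frac14$. Start from $\theta_0^*=-\bar\theta$. The sequence increases to $\theta^*_K=\bar\theta$, and $\theta^*_{K+j}=-\theta^*_j$. Summing (4) over $j<K$ gives $2\bar\theta=\ell\delta+\frac14$. Therefore
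$$\delta=\frac{(2-\ell)-(2+\ell)q}{4\ell^2(1+q)}=\frac{(2+\ell)e^{-\ell}}{4(1+q)}\cdot\frac{e^{-\alpha_1}-e^{-\alpha_2}}{\ell^2},$$
where, by Taylor expansion and $\ell\le1/16$,
$$\alpha_1=\log\frac{2+\ell}{2-\ell}-\ell\in\Big[\frac{\ell^3}{12},\frac{\ell^3}{11}\Big],\qquad \alpha_2=-\log q-\ell\in\Big[\frac{\ell^2}{2K},\frac{4\ell^2}{7K}\Big].$$
Thus $|\delta|\ge c|\alpha_1-\alpha_2|/\ell^2$.

One of the two choices of $\ell$ has $\ell K\notin(3,12)$. If $\ell K\le3$, then $\alpha_2-\alpha_1\ge\ell^2/(5K)$ and $1/K\ge\ell/3$. If $\ell K\ge12$, then $\alpha_1-\alpha_2\ge\ell^3/28$ and $\ell\ge12/K$. In both cases $|\delta|\ge c\phi$. ∎

### A.2 Lower Bound for C-PFL and D-PFL

We first take $L=1$ and $\eta K=h\le1$, and rescale at the end. With $\ell,\delta$ from Lemma 2, put
$$M=2/\delta,\qquad B=1+|M|\in[9,C/\phi].$$
The number $M$ may be negative. For a sufficiently large absolute constant $C_0$, define
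$$T_*=\Big\lceil C_0\Big(T_0+\frac{B^4}h\log\frac{2N}\eta\Big)\Big\rceil,\qquad g=\frac1{6hT_*},\qquad\Delta=4hg,\qquad P=4\ell g,$$
$$\gamma=\frac1{4B^2},\qquad\xi=hP\gamma,\qquad r=\frac{32\xi B^4}h,\qquad\kappa=\frac{\eta g}{1000B^2T_0},$$
$$\sigma_0=\frac{\eta\kappa}{8N},\qquad\beta=\frac\eta{40N},\qquad\omega=\frac{\beta\sigma_0}2,\qquad\nu=h\kappa\omega .$$
Note that $g\le1/100$, $P\le g/4$, $P/\Delta\le1/16$ and $r\ge32\xi B^4$.

**The amplifier.** Let $a,b$ be scalars and let $x,y$ be vectors of a common dimension. The variables $a,x$ are shared, and $b,y$ are personalized. Set
$$p_\pm=x+y\pm M(y-x),\qquad J_\pm=\gamma H_r(p_\pm),\qquad\rho=\Delta\theta^*_0+b-a+\frac{J_+-J_-}2,$$
$$\Gamma=16g^2+g(1-a-b)+P\Big[\frac{J_++J_-}2+H_\Delta(\rho)\Big],\qquad\chi(s)=H_{16g^2}(\max\{s,0\}).$$
Writing $\theta=\operatorname{clip}(\rho/\Delta)$, we have
$$\begin{aligned}\partial_a\Gamma&=-g-P\theta,&\nabla_x\Gamma&=P\gamma\sum_\pm\frac{1\pm\theta}2(1\mp M)\nabla H_r(p_\pm),\\ \partial_b\Gamma&=-g+P\theta,&\nabla_y\Gamma&=P\gamma\sum_\pm\frac{1\pm\theta}2(1\pm M)\nabla H_r(p_\pm).\end{aligned} \tag{5}$$
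In particular, $\partial_a\Gamma,\partial_b\Gamma\in[-\frac54g,-\frac34g]$ and $\|\nabla_x\Gamma\|,\|\nabla_y\Gamma\|\le P\gamma B$.

**Lemma 3 (Regularity).** *The function $\Gamma$ is convex, $2g$-Lipschitz and $\frac14$-smooth. The function $\chi(\Gamma)$ is nonnegative, convex, $2g$-Lipschitz and $\frac12$-smooth.*

*Proof.* The bracket in $\Gamma$ is a maximum of convex functions:
$$\max_{|s|\le1}\Big\{\frac{1+s}2J_++\frac{1-s}2J_-+s(\Delta\theta^*_0+b-a)-\frac{\Delta s^2}2\Big\}.$$
The Lipschitz bound follows from (5). Since $\|\nabla\rho\|^2\le2+2\gamma^2B^2\le3$, the smoothness constant of $\Gamma$ is at most $3P/\Delta+2P\gamma B^2/r\le\frac14$. Finally, $\chi$ is convex with $0\le\chi'\le1$, and composing with it adds at most $(2g)^2/(16g^2)=\frac14$ to the smoothness constant. ∎

**The scalar run.** Let $x,y$ be scalars. Run single-client Alt from zero on the following objectives:

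- $\chi(\Gamma)-2\kappa a$ in rounds $t<T_0$;
- $\chi(\Gamma)-\kappa a-\kappa\omega(x+y)$ in round $T_0$;
- $\chi(\Gamma)$ in rounds $t>T_0$.

Lemma 7 will show that every client of the federated problem reproduces this run.

The variables $a,b$ never decrease, and $x=y=0$ until round $T_0$. Each round increases $a+b$ by at most $3hg$, so
$$a+b\le\tfrac12\quad\text{up to the start of round }T_*. \tag{6}$$
Let $T_1$ be the first round containing a query with $\chi'(\Gamma)<1$, that is, with $\Gamma<16g^2$. By (6), $T_1\ge T_*$.

**Lemma 4 (Tracking the phase).** *In every round $t<T_1$, after $j\le2K$ steps,*
$$|\rho/\Delta-\theta^*_j|\le\frac1{8B^2}.$$

*Proof.* The difference is zero initially. While the bound holds, $\theta=\rho/\Delta$. Since $\eta g/\Delta=1/(4K)$ and $\eta P/\Delta=\ell/K$, the terms $\partial_a\Gamma$ and $\partial_b\Gamma$ move $\rho/\Delta$ exactly according to (4).

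There are two other effects. The linear term moves $a$ by at most $2\eta\kappa$. Also, $x$ or $y$ moves by at most $\eta(P\gamma B+\kappa\omega)$, and $J_\pm$ is $\gamma B$-Lipschitz in each of them. Together these change $\rho/\Delta$ by at most
$$\frac\ell K\Big(\gamma^2B^2+\frac{3\kappa}P\Big)\le\frac\ell K\cdot\frac1{8B^2},$$
where we used $\eta/\ell\le64$. The previous error is multiplied by $1-\ell/K$, which closes the induction. ∎

**Lemma 5 (Amplification).** *Let $\zeta_t$ be the value of $\min\{p_+,p_-\}$ at the start of round $t$. Put $\nu_t=\nu$ if $t=T_0$, and $\nu_t=0$ otherwise. For $T_0\le t<T_1$,*
$$\zeta_{t+1}\ge\zeta_t+\xi\min\{1,\zeta_t/r\}+\nu_t,$$
*and $x\ge0$ throughout round $t$.*

*Proof.* We have $\zeta_{T_0}=0$, so we may assume inductively that $\zeta_t\ge0$. Let $p_\pm$ denote the values at the start of the round. Put $s_\pm=\operatorname{clip}(p_\pm/r)$ and $s=\max\{s_+,s_-\}$.

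*The frozen round.* In (5), replace $\nabla H_r(p_\pm)$ by $s_\pm$ throughout the round, and replace $\theta$ by $\theta^*_j$. The mean of $\theta^*_j$ is $-\delta$ in the $y$-steps and $\delta$ in the $x$-steps. Since $\delta M=2$, the total increments would be
$$\begin{aligned}\text{for }x:\quad&\tfrac\xi2\big[(s_++s_-)+(M-\delta)(s_+-s_-)\big]+\nu_t,\\ \text{for }y:\quad&\tfrac\xi2\big[(s_++s_-)-(M-\delta)(s_+-s_-)\big]+\nu_t.\end{aligned}$$
The true values at the end of the round are therefore
$$p'_\pm=p_\pm+\xi(s_++s_-)\mp\xi(M^2-2)(s_+-s_-)+2\nu_t+E_\pm, \tag{7}$$
where $E_\pm$ is the error caused by the two replacements.

*The error.* Let $V$ be the largest deviation of either clipped value from its initial value $s_\pm$ during the round. Each of $x,y$ travels at most $D=\xi B(s+V)+\nu_t$, so $V\le2BD/r$. Since $2\xi B^2/r\le\frac12$, we get
$$V\le\frac{4B}r(\xi Bs+\nu_t). \tag{8}$$
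By Lemma 4, each total increment differs from its frozen value by at most $\xi B\big(V+s/(8B^2)\big)$. Hence
$$|E_\pm|\le2\xi B^2V+\frac{\xi s}4\le\Big(\frac{8\xi B^4}r+\frac14\Big)\xi s+\frac{8\xi B^3}r\nu_t\le\frac{\xi s}2+\nu_t .$$

*Growth.* Substituting into (7) gives
$$p'_\pm\ge p_\pm+\frac\xi2(s_++s_-)\mp\xi(M^2-2)(s_+-s_-)+\nu_t .$$
The right side is nondecreasing in both $p_+$ and $p_-$, because $\xi M^2/r\le1$. Replacing both by $\zeta_t$ proves the recursion.

*Positivity.* If $t=T_0$, then $s=0$. Each $x$-step adds at least $(\nu-\xi BV)/K$, which is nonnegative by (8). If $t>T_0$, we use the identity
$$x=\tfrac14\big[(1-1/M)p_++(1+1/M)p_-\big]. \tag{9}$$
It shows that $x\ge rs/5$ at the start of the round. By (8), $V\le s$, so $D\le2\xi Bs\le rs/5$. ∎

**Lemma 6 (The whole scalar run).** *For $C_0$ large enough:*

*(i) From the start of round $T_0+1$ on, $0<\Gamma\le2g$. Moreover, $\Gamma\to0$.*

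*(ii) From the start of round $T_*$ on, $x\ge ch\phi^2$.*

*(iii) At all times, $x\ge0$ and $\|(a,b,x,y)\|\le17$.*

*Proof.* (i) Up to the start of round $T_0+1$, we have $|x|,|y|\le\xi B+\nu\le2g$. Together with (6) and Lemma 4, this gives $\|(a,b,x,y)\|\le1$ and $0<\Gamma\le2g$ in that period.

Every later step is a block gradient step on $\Gamma$ of size $\eta\chi'(\Gamma)\le1$. The block gradient has norm between $\frac34g$ and $2g$. By smoothness, the step lowers $\Gamma$ by at least $\eta\chi'g^2/4$. By convexity, it lowers $\Gamma$ by at most $4\eta\chi'g^2\le\Gamma/4$. So $\Gamma$ decreases and stays positive. From any such query with value $\Gamma$,
$$\sum_{\text{remaining steps}}\eta\chi'\le\frac{4\Gamma}{g^2}. \tag{10}$$
Since the sum is finite, $\chi'(\Gamma)\to0$, and hence $\Gamma\to0$.

(ii) Lemma 5 gives $\zeta_{T_0+1}\ge\nu$. Put $Z=B^4/h$. While $\zeta_t\le r$, each round multiplies $\zeta_t$ by at least $1+1/(32Z)$. Thus $\zeta_t$ reaches $r$ by round $T_0+2+64Z\log(r/\nu)$, provided this is at most $T_*$.

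The parameter definitions give $r/\nu\le C(NT_*/\eta)^5$ and $Z\le C\eta^{-5}$. Consequently,
$$Z\log(r/\nu)\le CZ\log(2N/\eta)+5Z\log(T_*/Z).$$
Since $T_*/Z\ge C_0\log(2N/\eta)$ and $T_*\ge C_0T_0$, a large $C_0$ makes the round above at most $T_*/2$.

Each later round before $T_1$ adds at least $\xi$ to $\zeta_t$. By (9), $x\ge\zeta_t/2\ge\xi T_*/4$ at the start of every round $t\in[T_*,T_1]$. Within one round, $x$ moves by at most $\xi B$. From the first query with $\Gamma<16g^2$, (10) bounds its entire remaining motion by $64P\gamma B=64\xi B/h$. Hence, from round $T_*$ on,
$$x\ge\frac{\xi T_*}4-\frac{65\xi B}h\ge\frac{\xi T_*}8=\frac\ell{48B^2}\ge ch\phi^2 .$$

(iii) Nonnegativity follows from Lemma 5 and (ii). By (i) and (10), the path after round $T_0$ has length at most $2g\cdot8/g=16$. ∎

**The learning problem.** Let $z$ be uniform on $[2N]$ for every client. Take
$$u=(a,\mathbf x,\sigma),\qquad v=(b,\mathbf y),\qquad\mathbf x,\mathbf y\in\mathbb R^{12N+1},\quad\sigma\in\mathbb R^{2N}.$$
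Let $a_0$ and $a_1$ be the values of $a$ in the scalar run at the start of rounds $T_0$ and $T_0+1$, each reduced by $\eta g/4$. Define the affine functions
$$q^{\rm write}_z=(a_0-a)+(a_1-a)-\sigma_z,$$
$$q^{\rm read}_A=(a_1-a)+\beta\sum_{j\in A}(\sigma_j-\sigma_0)-\omega\langle e_A,\mathbf x+\mathbf y\rangle,\qquad A\subseteq[2N].$$
The loss is
$$f(w;z)=\chi(\Gamma)+Q_z+\Pi_z,$$
where
$$Q_z=\operatorname{env}\Big(\kappa\max\big\{q_z^{\rm write},\ \max_Aq_A^{\rm read},\ 0\big\}\Big),\qquad\Pi_z=\tfrac14H_1\big(\operatorname{dist}(\mathbf x,\mathcal C_z)\big).$$

The penalty $\Pi_z$ is the envelope of $\frac14\operatorname{dist}(\cdot,\mathcal C_z)$. By Lemma 3, $f$ is therefore nonnegative, convex and $1$-smooth. Its Lipschitz constant is at most $2g+3\kappa+\frac14\le1$. It vanishes for every $z$ at the point with $a=b=2$ and all other coordinates zero.

**Lemma 7 (All clients follow the scalar run).** *Let $A^*$ be the set of all values occurring in the training data, and suppose $T_{\rm cov}+T_{\rm mix}\le T_0$. At every step, every client has the same $a,b$ as the scalar run, and $\mathbf x=xe_{A^*}$, $\mathbf y=ye_{A^*}$. After round $T_0$, each training sample has loss $\chi(\Gamma)$.*

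*Proof.* We use induction on the steps. We show at the same time that the slope in (3) comes from $q_z^{\rm write}$ before round $T_0$, from $q^{\rm read}_{A^*}$ in round $T_0$, and from $0$ afterwards.

Since $x\ge0$, we have $\mathbf x\in\mathcal C_z$ for every training sample. Thus $\Pi_z$ and its gradient vanish. By (5), the gradient of $\chi(\Gamma)$ is the scalar gradient, with its $\mathbf x,\mathbf y$ parts along $e_{A^*}$. The three claimed slopes supply exactly the linear terms of the scalar run. Aggregation preserves the coordinates on which all clients agree. It remains to verify that the claimed piece attains the maximum at the shifted point in (3).

*The record $\sigma$.* Before round $T_0$, each shared step adds mass $\eta\kappa$ to $\sigma$, and each sample in the minibatch receives at least $\eta\kappa/S$. So $\sigma\ge0$, $\sigma$ is supported on $A^*$, and $\|\sigma\|_1\le\kappa T_0$. By covering and mixing, every client starts round $T_0$ with
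$$\sigma_j\ge\frac{\eta\kappa}{2mS}=4\sigma_0\qquad(j\in A^*).$$
Round $T_0$ lowers these coordinates by at most $\kappa\beta$, and the shift in (3) lowers them by another $4\kappa\beta$. The total is at most $5\kappa\beta=\sigma_0$. Afterwards $\sigma$ is only averaged.

*The stage.* Each shared step before round $T_*$ increases $a$ by at least $\frac34\eta g$. The queries therefore satisfy:

- $a\le a_0-\eta g/4$ before round $T_0$;
- $a_0+\eta g/4\le a\le a_1-\eta g/4$ in round $T_0$;
- $a\ge a_1+\eta g/4$ afterwards.

Counting only the terms $a_0-a$ and $a_1-a$, the claimed stage beats the other two by at least $\eta g/4$. The shift changes these comparisons by at most $16\kappa$. At the shifted point, the remaining part of each piece has absolute value at most $5\kappa T_0$, by the bounds on $\sigma$ and Lemma 6(iii). Since $26\kappa T_0<\eta g/4$, the claimed stage wins.

*The code word.* At the shifted point in round $T_0$, we have $\sigma_j-\sigma_0\ge\sigma_0$ on $A^*$ and $\sigma_j-\sigma_0=-\sigma_0$ off $A^*$. Also $\|\mathbf x+\mathbf y\|\le1$. Thus, for $A\ne A^*$,
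$$q^{\rm read}_{A^*}-q_A^{\rm read}\ge\beta\sigma_0-2\omega=0 .$$
This closes the induction. After round $T_0$ the zero piece attains the maximum, so $Q_z=0$. ∎

**Main Proof for Theorem 1.** By Lemmas 6 and 7, all iterates have norm at most $20$. After round $T_0$, the training loss is at most $2g$ and tends to zero.

Since $|A^*|\le N$, a fresh sample lies outside $A^*$ with probability at least $\frac12$. By Lemma 1, any point with $\mathbf x=te_{A^*}$ and $t\ge0$ satisfies
$$F_i\ge\chi(\Gamma)+\tfrac18H_1(t/\sqrt{10}). \tag{11}$$
The second term depends only on $u$. By Lemma 6(ii), it is at least $ch^2\phi^4$ from round $T_*$ on.

Now take a convex combination of iterates, and let $\pi$ be its total weight on those from round $T_*$ on. There are two cases.

- If $\pi\ge1/100$, then $t\ge ch\phi^2$, because $x\ge0$ at all times. The second term of (11) is again at least $ch^2\phi^4$.
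- If $\pi<1/100$, then (6) and Lemma 6(iii) give $a+b\le\frac12+25\pi\le\frac34$. Hence $\chi(\Gamma)\ge g/4=1/(24hT_*)$.

For general parameters, let $L'=\min\{L,1/(\eta K)\}$. Build the instance above for the step size $\eta L'=h/K$, and use the loss
$$w\longmapsto\Big(\frac R{20}\Big)^2\Big[L'\big(\chi(\Gamma)+Q_z\big)+L\,\Pi_z\Big]\Big(\frac{20w}R\Big).$$
It satisfies Assumptions 1 and 2. The penalty is inactive during training, so the iterates are those above multiplied by $R/20$. The penalty bounds are multiplied by $LR^2/400$, and the bounds on $\chi(\Gamma)$ by $L'R^2/400$. Since $L'/h=1/(\eta K)$, parts (a)–(c) follow. The bound on $T_*$ follows from $B\le C/\phi$. ∎

### A.3 Upper Bounds and Corollaries

**Main Proof for Theorem 2.** A local step has the form $w\mapsto w-\eta\Lambda\nabla\psi(w)$. Here $\psi$ is the minibatch loss, and $\Lambda$ is an orthogonal projection with $\mathbb E\Lambda=\pi I$, where $\pi=1$ for Sim and $\pi=\frac12$ for Coin. For $d=\nabla\psi(w)-\nabla\psi(w')$,
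$$\mathbb E_\Lambda\|w-w'-\eta\Lambda d\|^2=\|w-w'\|^2-\pi\big(2\eta\langle d,w-w'\rangle-\eta^2\|d\|^2\big). \tag{12}$$
By (2), the last bracket is nonnegative. Aggregation is linear and non-expansive, and it fixes $X^*$.

For the training error, take $w'=(u^*,v_i^*)$. Almost surely $\psi$ and $\nabla\psi$ vanish there, so (2) makes the bracket at least $2\eta\psi(w)$. Summing over clients and steps and using convexity gives $\mathbb E\widehat F(\bar X)\le R^2/(\eta KT)$.

For stability, replace one sample of client $i$. Couple the two runs and condition on the minibatch indices. If that sample makes up a fraction $\alpha$ of a minibatch, the replacement changes the step by at most $2\eta G\alpha/\sqrt m$ in the norm on $X$. By (12) and Minkowski's inequality, the root mean square distance between the runs grows by at most this amount.

We have $\mathbb E\alpha=1/S$, and client $i$'s distance is at most $\sqrt m$ times the distance between the runs. So every iterate, and also the average, is $(2G\eta KT/S)$-stable. Apply (1). ∎

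**Proof of Corollary 1.** For the lower bound, use Theorem 1(c) with $T_0=2$ and $\phi\ge h$. For the upper bound, Theorem 2 with $T=\lceil\sqrt S/h\rceil$ gives risk at most $5LR^2/\sqrt S$. ∎

**Main Proof for Theorem 3.** Rescale so that $L=R=G=1$. All clients have the same $u$, so $\|X\|^2=\|u\|^2+\frac1m\sum_i\|v_i\|^2$. In this norm, $F$ and $\widehat F$ are convex and $1$-smooth, and Alt is two-block gradient descent on $\widehat F$ with step size $h$.

*Training error.* We follow Beck & Tetruashvili (2013). Write $\widehat F_t=\widehat F(X^t)$ and $D_t=\|X^{t+1}-X^t\|$. Smoothness gives
$$\widehat F_t-\widehat F_{t+1}\ge\frac{D_t^2}{2h},\qquad\big\|X^{t+1}-X^t+h\nabla\widehat F(X^t)\big\|\le hD_t. \tag{13}$$
By convexity and boundedness, $\widehat F_t\le2\|\nabla\widehat F(X^t)\|\le4D_t/h$. Thus $\widehat F_t-\widehat F_{t+1}\ge h\widehat F_t^2/32$. Since $\widehat F_0\le1$,
$$\widehat F_t\le\frac{32}{1+ht}. \tag{14}$$

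*Stability.* Replace one sample of client $i$. Let $U_t$ and $V_{j,t}$ be the distances between the two runs in $u$ and $v_j$, and let $V_t=\frac1m\sum_jV_{j,t}$. Each block step is non-expansive in its own block when the other block is fixed. Hence
$$V_{j,t+1}\le V_{j,t}+hU_t+\frac{2h}S\mathbf 1\{j=i\},\qquad U_{t+1}\le U_t+hV_{t+1}+\frac{2h}N .$$
It follows that $U_{t+1}+V_{t+1}\le(1+h)^2(U_t+V_t)+6h/N$, and so $U_t\le3e^{2ht}/N$. Summing the first recursion gives $V_{i,T}\le2\tau/S+2e^{2\tau}/N$. By (1) and (14),
$$\mathbb E\,F(X^T)\le\frac{32}\tau+\frac{2\tau}S+\frac{5e^{2\tau}}N. \tag{15}$$

*Comparison with Sim.* At most $2^{j+1}/h$ rounds satisfy $2^j\le1+ht<2^{j+1}$. Over these rounds, (13) and (14) give $\sum D_t^2\le64h/2^j$, so $\sum D_t\le12$ by Cauchy–Schwarz. Therefore $\sum_{t<T}D_t\le C\log(2+\tau)$.

Let $Y^t$ be the iterates of Sim, which here is gradient descent on $\widehat F$. Its steps are non-expansive, so (13) gives
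$$\|X^T-Y^T\|\le h\sum_{t<T}D_t\le Ch\log(2+\tau).$$
The usual bound $\widehat F(Y^T)\le1/(2\tau)$ and the stability proved for Theorem 2 give $\mathbb E\,F(Y^T)\le1/(2\tau)+2\tau/S$. Finally, smoothness and $\|\nabla F\|^2\le2F$ imply
$$F(X^T)\le2F(Y^T)+\|X^T-Y^T\|^2 .$$
Taking the smaller of this bound and (15) proves the theorem. ∎

**Proof of Corollary 2.** For the upper bound, apply Theorem 3 with $T=\lceil\log N/(4h)\rceil$ and with $T=\lceil h^{-3}\rceil$. In each case the conditions on $S$ absorb the term $\tau/S$.

For the lower bound, Theorem 1(c) with $\phi=1$ and $T_0=2$ gives $c\min\{h^2,1/\log(2N/h)\}$. Since $\log(1/h)\le h^{-2}$, this is at least a constant times $\min\{h^2,1/\log N\}$. ∎

**Proof of Corollary 3.** Rescale so that $L=R=1$. The lower bound just proved needs no condition on $S$ or $h$. Since $\varepsilon\le c/\log N$, it forces $h\le C\sqrt\varepsilon$.

Next, consider the scalar loss $\varrho H_\varrho(v-1)$ with $\varrho=1/(2+2hT)$. This problem belongs to $\mathcal P$. We have $v^T\le\varrho hT\le\frac12$, so the risk is at least $\varrho/4$. This forces $hT\ge c/\varepsilon$, and therefore $T\ge c\,\varepsilon^{-3/2}$.

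For the upper bounds, apply Theorem 3 with $h=\sqrt\varepsilon/\log(1/\varepsilon)$ and $T=\lceil1/(h\varepsilon)\rceil$, and Theorem 2 with $h=1$ and $T=\lceil1/\varepsilon\rceil$. ∎
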